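# Group testing with clustered pools: beating the threshold of regular graphs for pools of size below 0.606/p

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest inference rule for one-stage group testing declares an item defective only when the tests prove it. Consider $N$ items, each defective with probability $p\to0$. On regular random pools of size $\alpha/p$ this rule needs
$$M_{\rm reg}=\frac{Np|\log p|}{\alpha\,|\log(1-e^{-\alpha})|}$$
tests. With a smaller constant, the FKG inequality shows that every design with pools of at most this size leaves, on average, far more undetermined items than defectives.

We show that $M_{\rm reg}$ can nevertheless be beaten at leading order. For every $\alpha<\alpha_0=0.606\ldots$ there is $\delta>0$ with the following property. For small $p$ and $Np\ge|\log p|^2$, some design with pools of size at most $\alpha/p$ and at most $(1-\delta)M_{\rm reg}$ tests identifies with certainty all but a mean fraction $p^\delta$ of the defectives. If $p=N^{-\beta}$ with $\beta<1$ close enough to $1$, then with high probability no item at all is undetermined. For these $\alpha$ and $\beta$, the typical cost of exact two-stage testing can be smaller than its optimal mean cost by a constant factor. The gain $\delta$ is small, and our range does not include $\alpha=\log2$, the best load for regular pools of unrestricted size.

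## 1 Introduction

In Group Testing one looks for the defective items of a population by testing pools. A test is positive when its pool contains a defective. The problem goes back to Dorfman [3], and [4] reviews its theory and applications. We work with error-free tests and with $N$ variables which are independently defective with probability $p$. A *one-stage design* is a family of $M$ pools chosen in advance.

A variable is a *sure zero* if it lies in a negative test. It is a *sure one* if it lies in a positive test whose other variables are all sure zeros. All other variables are *undetermined*. The *Easy Algorithm* (EA) of Mézard, Tarzia and Toninelli [1], now usually called DD [5], declares exactly the sure ones to be defective. We write $S_1$ for the mean number of sure ones divided by $Np$, so that the bit error of EA is $p(1-S_1)$. Logarithms are natural, and we set
$$\ell=|\log p|,\qquad \varphi(\alpha)=-\log(1-e^{-\alpha}),\qquad g(\alpha)=\alpha\varphi(\alpha).$$
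The function $g$ increases on $(0,\log 2]$, and its maximum is $g(\log 2)=(\log2)^2$.

For random graphs with regular variable degree and pools of size about $\alpha/p$, the computation in [1] gives a jump of $S_1$ from $0$ to $1$ at
$$M_{\rm reg}=Np\,\ell/g(\alpha).\tag{1}$$
That paper leaves open whether other designs do better. As evidence that they do not, it points to the two-stage lower bound of Mézard and Toninelli [2], which holds for all designs and involves the same function $g$. It also notes that experiments may limit the size of the pools, and hence $\alpha$.

Later work has repeatedly found the constant in (1). The threshold of EA on graphs with regular variable degree was established in [6, 7], and doubly regular graphs were treated in [10]. The constant $(\log 2)^{-2}$ also appears for constant-weight almost disjunctive codes [11] and for a variant of the Kautz–Singleton construction [12]. Much smaller pools were studied in [10, 13]. The optimal number of tests for arbitrary inference and unrestricted pools is known [8, 9], but where it is lower than the threshold of EA it is attained by other inference rules. To our knowledge, no design was known on which EA improves on (1) at any fixed $\alpha\le\log 2$ when $Np\to\infty$.

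We construct such designs. The function
$$\psi(\alpha)=2\alpha+3-2e^{\alpha}-e^{-\alpha}$$
is strictly concave, with $\psi(0)=0$ and $\psi'(0)=1$. Let $\alpha_0=0.606\ldots$ be its positive zero.

**Theorem 1.** *For every $\alpha\in(0,\alpha_0)$ there are $\delta>0$ and $p_0>0$ such that the following holds. If $p<p_0$ and $Np\ge\ell^2$, there is a one-stage design with all pools of size at most $\alpha/p$ for which*
$$M\le(1-\delta)M_{\rm reg},\qquad S_1\ge1-p^{\delta},\qquad \mathbb P(\text{some variable is undetermined})\le Np^{1+\delta}.$$

For $p=N^{-\beta}$ this gives $S_1\to1$ for every $\beta\in(0,1)$, and also when $p\to0$ after $N\to\infty$. For $1/(1+\delta)<\beta<1$ it gives complete detection with high probability. The mean number of tests per variable is at most $M\alpha/(Np)$, so it too is smaller than in the regular graph at its threshold.

The construction exploits the fact that FKG controls only the *mean* number of undetermined zeros. We arrange the tests in pairs, and let a few variables cover both tests of many pairs. The resulting correlations make undetermined zeros appear in large clumps. Their mean number remains large, but they are usually absent.

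Several ingredients are borrowed. Hashing items into small bundles of tests is familiar from schemes such as [14]. Codes with several layers are known to improve the rate of a fixed, mismatched decoder [15, 16]. The use of $\min(1,x)\le x^s$ is Gallager's [17]. The new step is to design the correlations that the layered code exploits, and to show that the gain exceeds their cost.

Section 2 checks that regular pools fail below (1). Section 3 reduces the design problem to the choice of a finite block of tests. Section 4 constructs the block, proves Theorem 1, and shows that complete detection requires a restriction on $\beta$. Section 5 treats two-stage algorithms, and Section 6 lists open questions.

## 2 Sure variables on regular random pools

We include the following standard estimate so that the comparison with (1) is rigorous for every $\alpha$. We use the regular-Poisson ensemble in which each variable makes $L$ independent uniform choices among the $M$ tests.

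**Proposition 2.** *Fix $\alpha,c>0$ with $c\,g(\alpha)<1$. Let $M=\lfloor cNp\ell\rfloor$ and $L=\lfloor c\alpha\ell\rfloor$. If $p\to0$ and $Np\to\infty$, the mean of $S_1$ over this ensemble tends to zero.*

*Proof.* Condition on a given variable being defective, and reveal the defectives and their choices. By the bounded differences inequality, the fraction $\hat q$ of positive tests tends in probability to $1-e^{-\alpha}$. With high probability there are also at least $N/2$ non-defectives.

Fix a positive test. Independently, each non-defective has probability $\hat q^{L-1}/M$ of choosing this test first and only positive tests afterwards. It is then not a sure zero. Since $N\hat q^{L-1}/M=p^{\,cg(\alpha)-1+o(1)}$, the given variable is a sure one with probability at most
$$L\exp\big(-p^{\,cg(\alpha)-1+o(1)}\big)+o(1)\to0.\qquad\square$$

## 3 Pool design: clusters, blocks and lists

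### 3.1 Blocks and their rate

A *block* consists of a finite set $\mathcal T$ of tests and finitely many *roles*. Role $j$ is specified by an intensity $\lambda_j>0$, an integer $H_j\ge1$, and a probability law $\pi_j$ on lists $W=(W(1),\dots,W(H_j))$ of subsets of $\mathcal T$. A *user* of role $j$ draws a list $W$ from $\pi_j$ and an independent uniform index $U$. It then *emits* the set $W(U)$.

Take independent Poisson($\lambda_j$) numbers of users of each role, and let $Y^\circ$ be the union of their emissions. Add one independent tagged user $(W,U)$ of role $j$, and set $Y=Y^\circ\cup W(U)$. A list is *alive* if at least one of its entries is contained in $Y$. Define
$$\mathcal A=-\log\pi_j\{W':W'\text{ is alive}\},\qquad \mathcal B=-\log\frac{\#\{v:W(v)\subseteq Y\}}{H_j}.$$
Both variables are nonnegative and nonincreasing in $Y^\circ$. Since $W(U)\subseteq Y$, both are bounded by a constant depending only on the block. Let $a_j$ and $b_j$ be their means. We set
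$$\text{load}=\max_{t\in\mathcal T}\sum_j\lambda_j\,\mathbb P_j(t\in W(U)),\qquad \text{rate}=\frac1{|\mathcal T|}\sum_j\lambda_j(a_j+b_j).$$

### 3.2 From a block to a design

**Proposition 3.** *Let $\alpha\le\log2$ and $R>0$. Suppose that some block has load at most $\alpha$ and rate $\rho>R$. Then there is $\delta_1>0$ such that, for small $p$ and $\ell^2\le Np\le3\ell^2$, some design has the following properties: all pools have size at most $\alpha/p$, there are at most $Np\ell/R$ tests, and with probability at least $1-p^{\delta_1}$ no variable is undetermined.*

*Proof.* Put $k=Np$ and
$$\lambda=\sum_j\lambda_j,\qquad a=\frac1\lambda\sum_j\lambda_ja_j,\qquad b=\frac1\lambda\sum_j\lambda_jb_j,$$
so that $\rho=\lambda(a+b)/|\mathcal T|$. Fix $\eta\in(0,1/4)$ such that
$$\frac{1+\eta}{\rho}+\frac{8\eta}{\alpha\log2}<\frac1R.\tag{2}$$
Below, $c$ denotes positive constants independent of $p$ and $N$. Let
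$$T=\Big\lfloor\frac{\ell}{a+b}\Big\rfloor,\qquad B_1=\lfloor e^{(1-2\eta)aT}\rfloor,\qquad B_2=\lfloor e^{(1-2\eta)bT}\rfloor .$$
Then $B=B_1B_2=\Theta(p^{-1+2\eta})$. Divide the variables into *clusters* of size $B$, the last one possibly incomplete. There are $O(kp^{-2\eta})$ clusters. Arrange each of them in $B_1$ rows and $B_2$ columns.

*Construction.* There are two kinds of layers, and all layers are drawn independently.

Each of the $T$ *main layers* consists of $J=\lceil(1+\eta)k/\lambda\rceil$ disjoint copies of $\mathcal T$. In such a layer we make the following draws.

- Each cluster independently chooses a uniform copy and a role, equal to $j$ with probability $\lambda_j/\lambda$.
- Each row of the cluster independently draws a list $W$ from $\pi_j$.
- Each variable of the row independently draws a uniform index $U$, and joins the tests $W(U)$ in the chosen copy.

Each of the $T'=\lceil4\eta\ell/\log2\rceil$ *address layers* has $J'=\lceil2k/\alpha\rceil$ tests. Each cluster, as a whole, joins one of them uniformly and independently.

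By (2), the total number of tests $TJ|\mathcal T|+T'J'$ is at most $k\ell/R$ for small $p$.

*Pool sizes.* A main pool has mean size at most $N\alpha/(\lambda J)$, and an address pool has mean size $N/J'$. Both are at most $\alpha/((1+\eta)p)$. The contributions of different clusters to a pool are independent and lie in $[0,B]$. By the Chernoff bound, a given pool exceeds $\alpha/p$ with probability at most $\exp(-cp^{-2\eta})$. There are $O(\ell^3)$ pools, so with probability $1-o(1)$ none does.

*Typical configurations.* Call a configuration typical if it has at most $(1+\eta)k$ defectives, all in different clusters. The other configurations have total probability at most
$$e^{-c\ell^2}+NBp^2=O(kp^{2\eta}).$$
Fix a typical configuration. Until the last step, probabilities refer to the random design.

*Address layers.* In one address layer, a given cluster shares its test with a defective from another cluster with probability at most $(1+\eta)k/J'\le1/2$. Hence, except with probability $O(kp^{-2\eta})2^{-T'}=O(kp^{2\eta})$,
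$$\text{every cluster lies in a test containing no defective from another cluster.}\tag{3}$$
Under (3), all variables of clusters without a defective are sure zeros.

*Main layers.* Let $x$ be defective. In layer $i$, regard $x$ as the tagged user and take for $Y$ the positive tests of its copy. This defines variables $(\mathcal A_i,\mathcal B_i)$, which are i.i.d. over $i\le T$.

The other defectives lie in distinct clusters, so they act as independent users. The number that fall in the copy of $x$ is stochastically dominated by Binomial$(\lfloor\lambda J\rfloor,1/J)$, which tends to Poisson($\lambda$) in total variation. Monotonicity and boundedness give $\mathbb E\mathcal A_i\ge a-o(1)$ and $\mathbb E\mathcal B_i\ge b-o(1)$. By Hoeffding's inequality, except with probability $2e^{-cT}$,
$$\sum_i\mathcal A_i\ge(1-\eta)aT,\qquad\sum_i\mathcal B_i\ge(1-\eta)bT.\tag{4}$$

Now condition on the copies, roles, lists and indices used by the defectives, and assume (4). This fixes all outcomes in the main layers.

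- Take another row of the cluster of $x$. Its lists are still fresh, so they are all alive with probability $\exp(-\sum_i\mathcal A_i)$. If one of them is not alive, every variable of that row is a sure zero.
- Take another variable in the row of $x$. Its indices are still fresh, so all its main tests are positive with probability $\exp(-\sum_i\mathcal B_i)$.

Thus some non-defective in the cluster of $x$ fails to be a sure zero with probability at most
$$(B_1-1)e^{-(1-\eta)aT}+(B_2-1)e^{-(1-\eta)bT}\le2e^{-cT}.$$
If $a$ or $b$ is zero, the corresponding term vanishes. A union bound over the defectives, together with (3), shows that all non-defectives are sure zeros except with probability $O(kp^{c})$. By (3) again, every defective is then a sure one.

*Choice of a design.* Averaged over designs and configurations, the failure probability is $O(\ell^2p^c)$. By Markov's inequality, with probability at least $1/2$ the design has failure probability at most twice this average. For small $p$, some such design also respects the bound on pool sizes. $\square$

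### 3.3 A first example

A simple block already gives an explicit gain at very small loads. Let $h$ be the binary entropy. Take $m$ tests and one role of intensity $2$, with lists of length one. A user emits a uniform set of $\lfloor Qm\rfloor$ tests, where $Q=\alpha/2$.

Suppose that $j$ other users are present. As $m\to\infty$, the fraction of positive tests tends to $y=1-(1-Q)^{j+1}\le(j+1)Q$. Therefore
$$\mathcal A/m\to h(Q)-y\,h(Q/y)\ge h(Q)-Qd_j,\qquad d_j=(j+1)\log(j+1)-j\log j,$$
because $x\,h(1/x)$ increases for $x\ge1$. The Poisson(2) mean of $d_j$ is $1.6696\ldots$, and $h(Q)\ge Q(|\log Q|+1-Q)$. For large $m$ the rate is thus at least
$$\alpha\big(|\log\alpha|+0.023-\alpha/2\big).$$
Since $g(\alpha)\le\alpha(|\log\alpha|+\alpha/2)$, this exceeds $g(\alpha)$ for $\alpha<0.023$. To reach $\alpha_0$ we use correlated tests and longer lists.

## 4 One-stage algorithms

### 4.1 A block of paired tests

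The block has $2m$ tests arranged in $m$ pairs, and $\bar t$ denotes the partner of $t$. Choose $\varepsilon,Q>0$ with $\alpha_1=\alpha-\varepsilon Q>0$. Choose also binary words $c^1,\dots,c^H\in\{0,1\}^n$. There are two roles.

- *Light users* have intensity $2m\alpha_1/n$. To draw a list, pick tests $t_1,\dots,t_n$ independently and uniformly. For each $i$, the entry $W(v)$ contains $t_i$ if $c^v_i=0$ and $\bar t_i$ if $c^v_i=1$.
- *Heavy users* have intensity $\varepsilon$. Their list has a single entry, the union of $\lfloor Qm\rfloor$ distinct uniformly chosen pairs.

A light user emits $n$ independent uniform tests, whatever the words are. The load is therefore at most $\alpha_1+\varepsilon Q=\alpha$. Put
$$q=1-e^{-\alpha_1},\qquad q_1=q+Q(1-q),\qquad q_2=q^2+Q(1-q^2).$$
In the presence of one heavy user, $q_1$ is the limiting probability that a test is positive, and $q_2$ is that of a fully positive pair. Finally, let
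$$A=(1-q_1)\varphi(\alpha_1)+q_1\log\frac{q_1}{q_2},\qquad I=h(q_2)-(1-Q)h(q^2).\tag{5}$$

**Lemma 4.** *Assume $Q<q^2$. The words and the integer $m$ can be chosen so that the rate exceeds any prescribed number smaller than*
$$F(\varepsilon,Q)=e^{-\varepsilon}\Big[g(\alpha_1)+\varepsilon\alpha_1A+\frac\varepsilon2 I\Big].\tag{6}$$

*Proof.* *The words.* Fix $\sigma\in(0,1-q_1)$ and let $H=\lfloor2^{\sigma n}\rfloor$. Pick a uniform index $U$ and erase each bit of $c^U$ independently with probability $q_1$. We choose the words so that, with probability $1-o_n(1)$, no other index is compatible with the remaining bits.

Such words exist. For independent uniform words, the failure probability is at most $\mathbb E\min(1,H2^{-X})$ with $X\sim\text{Binomial}(n,1-q_1)$, and this tends to zero. The same words work for the smaller erasure probability $q$.

*The outcomes.* Keep $n$ fixed and let $m\to\infty$. Any $f$ given tests avoid the emissions of all untagged light users with probability
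$$\exp\Big\{-\frac{2m\alpha_1}{n}\Big[1-\Big(1-\frac f{2m}\Big)^n\Big]\Big\}\to e^{-\alpha_1f}.$$
So the light users cover any fixed number of tests asymptotically independently, each with probability $q$. Similarly, one heavy user covers any fixed number of pairs asymptotically independently, each with probability $Q$.

Let $f_1$ and $f_2$ be the fractions of pairs having exactly one and exactly two tests in $Y$. A tagged light user changes them by at most $n/m$. By Chebyshev's inequality, in probability,
$$(f_1,f_2)\to\begin{cases}\big(2q(1-q),\,q^2\big)&\text{with no heavy user,}\\[2pt] \big(2q(1-q_1),\,q_2\big)&\text{with exactly one heavy user.}\end{cases}\tag{7}$$

*A tagged light user: the term $\mathcal B$.* With probability $1-O(n^2/m)$ its tests lie in distinct pairs. Call position $i$ erased if the partner of the $i$-th emitted test is in $Y^\circ$. Then $W(v)\subseteq Y$ exactly when $c^v$ and $c^U$ agree at all positions that are not erased.

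In the limit the erasures are i.i.d. and independent of $U$. Their probability is $q$ with no heavy user and $q_1$ with one. In either case the limiting conditional mean of $\mathcal B$ is at least $(1-o_n(1))\log H$.

*A tagged light user: the term $\mathcal A$.* Fix $Y$. Draw a fresh list by choosing first the $n$ pairs, and then independently which member of the $i$-th pair is $t_i$. Let $\zeta_i\in\{0,\frac12,1\}$ be the fraction of the $i$-th pair that lies in $Y$.

Given the pairs, each entry is contained in $Y$ with probability $\prod_i\zeta_i$. For any $s\in(0,1]$, the list is thus alive with conditional probability at most
$$\min\Big(1,H\prod_i\zeta_i\Big)\le H^s\prod_i\zeta_i^s .$$
Averaging over the pairs gives
$$\mathcal A\ge-s\log H-n\log(f_2+2^{-s}f_1).$$
Since $\mathcal A\ge0$, Fatou's lemma allows us to insert the limits (7). As $m\to\infty$, the conditional mean of $(\mathcal A+\mathcal B)/n$ is therefore at least
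$$(1-s)\sigma\log2-\log(f_2+2^{-s}f_1)-o_n(1),\tag{8}$$
where $f_1,f_2$ now stand for their limits.

With no heavy user, take $s=1$. Then (8) equals $\varphi(\alpha_1)-o_n(1)$.

With one heavy user, choose $s$ by
$$2^{1-s}=\frac{q_2}{qq_1}=1+\frac{Q(1-q)}{qq_1}.$$
The right side lies in $(1,2)$ because $Q<q^2$, so $s\in(0,1)$. With this choice
$$f_2+2^{-s}f_1=q_2+\frac{q_2}{q_1}(1-q_1)=\frac{q_2}{q_1}.$$
As $\sigma\uparrow1-q_1$, the main terms of (8) tend to
$$(1-q_1)\log\frac{q_2}{qq_1}-\log\frac{q_2}{q_1}=A.$$
The parameter $s$ enters only the analysis, so the same block serves in both cases.

These two cases have probabilities $e^{-\varepsilon}$ and $\varepsilon e^{-\varepsilon}$. We discard the others, whose contribution is nonnegative. Up to an arbitrarily small error, light users contribute at least $\alpha_1e^{-\varepsilon}[\varphi(\alpha_1)+\varepsilon A]$ to the rate.

*A tagged heavy user.* We have
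$$\mathcal A=\log\binom m{\lfloor Qm\rfloor}-\log\binom{f_2m}{\lfloor Qm\rfloor}.$$
With probability $e^{-\varepsilon}$ there is no other heavy user. Then (7) gives $\mathcal A/m\to h(Q)-q_2h(Q/q_2)$. This limit equals $I$: both expressions are the mutual information between a Bernoulli($Q$) bit and its OR with an independent Bernoulli($q^2$) bit. Heavy users thus contribute at least $\varepsilon e^{-\varepsilon}I/2-o(1)$ to the rate.

Adding the two contributions gives (6). The parameters are chosen in the order $\sigma$, $n$, $m$. $\square$

### 4.2 The gain exceeds the cost for $\alpha<\alpha_0$

Without heavy users we recover the regular value, $F(0,Q)=g(\alpha)$. Differentiating (6) gives
$$G(Q):=\partial_\varepsilon F(0,Q)=-g(\alpha)-Qg'(\alpha)+\alpha A(Q)+\tfrac12I(Q),$$
where $A$ and $I$ are now evaluated at $\alpha_1=\alpha$.

Write $z=e^{-\alpha}=1-q$ and $\varphi=\varphi(\alpha)$. Then $g'(\alpha)=\varphi-\alpha z/q$. The quantities $q_1$ and $q_2$ are affine in $Q$, with slopes $z$ and $z(1+q)$. From (5) we obtain
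$$A(0)=\varphi,\qquad A'(0)=-\frac zq,\qquad A''(0)=q\Big(\frac zq-\frac{z(1+q)}{q^2}\Big)^2=\frac{z^2}{q^3},$$
$$I(0)=0,\qquad I'(0)=2\varphi,\qquad I''(0)=-\frac{z(1+q)}{q^2}.$$
It follows that $G(0)=G'(0)=0$ and
$$G''(0)=\frac{\alpha z^2}{q^3}-\frac{z(1+q)}{2q^2}=\frac{z^2}{2q^3}\,\psi(\alpha).\tag{9}$$
The first term is what the light users gain from the correlations. The second is what the heavy users lose by creating them.

For $\alpha<\alpha_0$ the right side of (9) is positive. We can therefore fix $Q\in(0,(1-e^{-\alpha})^2)$ with $G(Q)>0$. For small $\varepsilon>0$, the hypothesis of Lemma 4 holds and $F(\varepsilon,Q)>g(\alpha)$. Hence *for every $\alpha\in(0,\alpha_0)$ there is a block with load at most $\alpha$ and rate strictly larger than $g(\alpha)$.*

### 4.3 Proof of Theorem 1

Take this block, and choose $R$ strictly between $g(\alpha)$ and its rate. Divide the variables into groups of sizes $N_i$ between $\lceil\ell^2/p\rceil$ and $2\lceil\ell^2/p\rceil$. Use the design of Proposition 3 on each group. All pools have size at most $\alpha/p$, and
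$$M\le Np\ell/R=(g(\alpha)/R)\,M_{\rm reg}.$$

There are at most $Np$ groups. So some variable is undetermined with probability at most $Np^{1+\delta_1}$.

Let $D_i$ be the number of defectives in group $i$. By the Cauchy–Schwarz inequality, the mean number of them that are not sure ones is at most
$$(\mathbb ED_i^2)^{1/2}p^{\delta_1/2}\le2N_ip\cdot p^{\delta_1/2}.$$
Thus $1-S_1\le2p^{\delta_1/2}$. For small $p$, the theorem holds with any positive $\delta<\min\{\delta_1/2,\,1-g(\alpha)/R\}$. $\square$

### 4.4 Limits valid for all designs

The bounds in this subsection adapt arguments of [2, 8, 9] to bounded pools. We include them to delimit Theorem 1. Fix $\alpha\le\log2$, and consider designs with pools of size at most $\alpha/p$ and $M=o(N)$.

Call a variable *hidden* if each of its tests contains another defective. A hidden variable is undetermined, and being hidden is independent of the variable's own value. Let $K_t$ be the size of test $t$. By FKG, a variable is hidden with probability at least $\prod_t(1-(1-p)^{K_t-1})$, where the product runs over its tests.

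Uniformly for $2\le K\le\alpha/p$,
$$K\,\big|\log(1-(1-p)^{K-1})\big|\le(g(\alpha)+o(1))/p .$$
Indeed, for $K\le p^{-1/2}$ the left side is at most $\ell p^{-1/2}$. For larger $K$ it is at most $(1+o(1))g(p(K-1))/p$.

At most $M$ variables belong to a pool of size one. Jensen's inequality applied to the others gives
$$\mathbb E\,\#\{\text{hidden variables}\}\ge(1-o(1))\,N\exp\Big(-(1+o(1))\frac{Mg(\alpha)}{Np}\Big).\tag{10}$$

**Proposition 5.** *Fix $\beta,\eta\in(0,1)$ and $\alpha\le\log2$, and let $p=N^{-\beta}$. Suppose that all pools have size at most $\alpha/p$ and that*
$$M\le(1-\eta)(1-\beta)\,Np\log N/g(\alpha).$$
*Then every inference procedure makes an error with probability tending to one.*

*Proof.* The design has $O(N\log N)$ edges, so only $o(N)$ variables have degree above $D=\log^2N$. Reveal their values, remove them from the pools, and give the outcomes of the reduced pools. This can only help the inference.

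Let $V$ be the number of hidden defectives in the reduced design. By (10), $\mathbb EV\ge(Np)^{\eta-o(1)}$. Let $V_y$ be the value of $V$ when variable $y$ is set to zero.

A hidden defective $x$ is counted in $V$ but not in $V_y$ only if $x=y$, or if some test has exactly the two defectives $x$ and $y$. Hence
$$0\le V-V_y\le D+1,\qquad \sum_y(V-V_y)\le(D+1)V.$$
The Efron–Stein inequality [18, Theorem 3.1] gives $\operatorname{Var}V\le\sum_y\mathbb E(V-V_y)^2$, since $V_y$ does not depend on variable $y$. Thus $\operatorname{Var}V\le(D+1)^2\,\mathbb EV$, and Chebyshev's inequality gives $\mathbb P(V=0)\to0$.

When $V>0$, setting one hidden defective to zero gives a more probable configuration with the same outcomes. The maximum a posteriori rule, which is optimal, then errs. $\square$

The bound in Proposition 5 is the detection threshold computed in [1] for $\beta<1/2$. In particular, for $\beta\le1/2$, complete detection with $(1-\delta)M_{\rm reg}$ pools of this size is impossible. The improvement for $S_1$ in Theorem 1 holds at these values of $\beta$ as well.

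## 5 Two-stage algorithms

Consider the exact two-stage procedures of [1, 2], whose second stage tests each undetermined variable individually.

**Corollary 6.** *Let $\alpha\in(0,\alpha_0)$, let $\delta$ be as in Theorem 1, and let $p=N^{-\beta}$ with $1/(1+\delta)<\beta<1$. Among the procedures with pools of size at most $\alpha/p$:*

1. *every procedure uses at least $(1-o(1))M_{\rm reg}$ tests on average;*
2. *some procedure uses at most $(1-\delta)M_{\rm reg}$ tests with probability tending to one.*

*Proof.* Suppose that the first stage has at most $(1-\eta)M_{\rm reg}$ tests, for a fixed $\eta>0$. By (10), the second stage has mean size at least $Np^{1-\eta+o(1)}$, which is much larger than $M_{\rm reg}$. This proves the first claim.

For the second claim, use the design of Theorem 1 as the first stage. The second stage is empty except with probability at most $N^{1-\beta(1+\delta)}$, which tends to zero. $\square$

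For our design, the large mean required by (10) comes entirely from rare configurations. The two-stage lower bound on the mean therefore cannot by itself establish that regular pools are optimal for EA.

## 6 Perspectives

The main remaining question concerns $\alpha_0\le\alpha\le\log2$. At $\alpha=\log2$, the gain in (9) is $\frac43\log2\approx0.92$ times the loss. Our perturbation falls short there, and we make no claim about pools of unrestricted size. By Proposition 3, one finite block with load at most $\log 2$ and rate above $(\log2)^2$ would suffice to beat regular pools without any size restriction. Conversely, a proof that $(\log2)^2$ is optimal cannot bound the contribution of a test of size $\alpha/p$ by $g(\alpha)$ for every $\alpha$, as the FKG argument does.

The size of the possible gain is also open. We have not optimized $\delta$, and the blocks used here are too large for practical screening. For $\alpha<\alpha_0$, the best value of $Np\ell/M$ compatible with $S_1\to1$ is strictly above $g(\alpha)$, and the usual entropy bound places it at or below $h(e^{-\alpha})$. Finally, we do not know whether EA can achieve complete detection with a constant factor fewer than $M_{\rm reg}$ tests for every $\beta>1/2$.
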